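# A Short Proof of the Improved Rates for the Stochastic Continuum-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer, Ortner and Szepesvári showed that UCB, run on subintervals of $[0,1]$, has expected regret $O(\sqrt{T\ln T})$ when the mean payoff function has finitely many non-degenerate maxima. They derived this from a general bound in terms of two exponents, and they proved a matching lower bound. We give short, self-contained proofs of these results, for the same algorithm and under the same assumptions. For the upper bounds, one application of Jensen's inequality turns the cost of learning into an integral, so that the intervals need not be grouped by their gaps or counted. For the lower bound, we build a step function by repeatedly raising the subinterval that the learner visits least. The same arguments give smaller constants, a sharper high probability bound, and a lower bound at the critical exponent.

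## 1 Introduction

In a continuum-armed bandit problem, a learner picks points $X_1,X_2,\ldots\in[0,1]$ one after another. Given $X_t$ and the past, the return $Y_t\in[0,1]$ has an unknown distribution $P(\cdot|X_t)$ with mean $b(X_t)$, where $b$ is measurable. With $b^*\triangleq\sup_x b(x)$, the loss of a point $x$ and the regret after $T$ trials are

$$d(x)\triangleq b^*-b(x),\qquad R_T\triangleq Tb^*-\sum_{t=1}^T Y_t .$$

Kleinberg [2] approached the problem by running the finite-armed algorithm UCB [3] on a grid. Auer, Ortner and Szepesvári [1] replaced the grid points by uniform samples from subintervals, and they described the regret by two exponents. The exponent $\alpha$ limits how fast $b$ falls off at a maximum, and $\beta$ limits the measure of the nearly optimal points. For $\beta<1$ and $\alpha\beta\le1$ they found that the optimal power of $T$ is

$$\gamma^*\triangleq\frac{1+\alpha-\alpha\beta}{1+2\alpha-\alpha\beta}.$$

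Their principal application is the $O(\sqrt{T\ln T})$ bound for finitely many non-degenerate maxima.

The upper bound in [1] starts from the analysis of UCB in [3]. It sorts the intervals into dyadic classes by their gaps, bounds the size of each class by Markov's inequality, and sums two geometric series. The later analyses of the zooming algorithm [4] and of HOO [5] also count nearly optimal regions scale by scale. Potfer and Perchet [6] recently bounded the regret of an elimination algorithm by an integral, which they obtain from a dyadic sum of packing numbers. The short textbook analysis of uniform discretization [7, Chapter 4] needs no scales. However, it uses the worst-case regret of UCB and so cannot benefit from $\beta$: at quadratic maxima it gives only $\tilde O(T^{3/5})$.

The situation for lower bounds is similar. The short argument in [7] lets the hard function depend on $T$. The lower bounds in [1,2,4] provide one function that is hard for infinitely many $T$, and they use random nested bumps to do so.

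In this paper we remove the scales from the upper bound and the randomness from the lower bound. Let $\eta$ bound the discretization error. After allowing a loss of $3\eta$ per trial, we show that an interval with mean loss $u$ costs at most $8\ln T/(u+\eta)$. This holds for every interval, nearly optimal or not, and it is *convex* in $u$. Jensen's inequality therefore bounds the total cost by a multiple of $\int_0^1 dx/(d(x)+\eta)$. For quadratic maxima this is an arctangent integral. For the lower bound, a single deterministic sequence of nested intervals is enough.

Several ingredients are borrowed. The comparison of upper confidence bounds and the accompanying union bound come from [3]. The integral above is known from noiseless Lipschitz optimization [8,9], and Wang, Audibert and Munos [10] average a UCB bound over the gap of a randomly drawn arm. Nested intervals go back to [2]. Raising a rarely played arm and comparing the two resulting laws is the standard method for finitely many arms [11], [12, Chapter 15]. Our contribution is the convexity argument and the deterministic nested construction. The proofs assume no result about bandits, only classical inequalities, which are stated where they are used.

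## 2 Problem Setup and Algorithm

We recall the assumptions and the algorithm of [1], and then outline the remaining sections.

A point $x^*$ is called a *maximum* if $b$ has supremum $b^*$ on every neighborhood of $x^*$. By compactness, $d$ is bounded away from zero on any closed set containing no maximum. In particular, a maximum exists.

**Assumption 1.** *For some $L,\alpha>0$, every maximum $x^*$ and every $x\in[0,1]$ satisfy*
$$d(x)\le L|x-x^*|^\alpha .$$

As in [1], this includes $b(x^*)=b^*$. We leave out the case $L=0$, in which $b$ is constant.

**Assumption 2.** *For some $M,\beta\ge0$ and all $\varepsilon>0$, the Lebesgue measure $m$ satisfies*
$$m(\{x: d(x)<\varepsilon\})\le M\varepsilon^\beta .$$

Since $d\le1$, letting $\varepsilon\downarrow1$ shows that $M\ge1$. With $\beta=0$ and $M=1$ the assumption always holds. The two assumptions also have a local version.

**Assumption 3.** *There are $\rho,\nu>0$ with the following properties. For every maximum $x^*$, the interval $(x^*-2\rho,x^*+2\rho)$ lies in $[0,1]$, and Assumptions 1 and 2 hold for $x$ restricted to this interval, with constants independent of $x^*$. Moreover, $d(x)\ge\nu$ if $x$ is at distance at least $\rho$ from every maximum.*

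The algorithm is shown in Figure 1.

> **Parameter:** $n$.
>
> **Initialization:** Partition $[0,1]$ into intervals $I_1,\ldots,I_n$ of length $1/n$, and play each of them once. To *play* an interval is to pick a uniformly random point in it.
>
> **Loop:** After $t$ trials, let $t_k$ be the number of plays of $I_k$ and $\hat b_k$ their average return. Play an interval that maximizes $\hat b_k+c_{t,t_k}$, where $c_{t,s}\triangleq\sqrt{2\ln t/s}$.

**Fig. 1.** The UCBC algorithm of [1]

We write $U_t$ for the index played in trial $t$. The mean return and the mean loss of $I_k$ are

$$\bar b_k\triangleq n\int_{I_k}b(x)\,dx,\qquad d_k\triangleq b^*-\bar b_k=n\int_{I_k}d(x)\,dx .$$

Section 3 bounds the expected regret for arbitrary $n$, and Section 4 gives the high probability version. In Section 5 we choose $n$ and obtain the rates, including the $O(\sqrt{T\ln T})$ bound (Theorem 1), whose proof needs only Lemma 1. Section 6 proves the lower bound (Theorem 2) and can be read independently. The two theorems are numbered as in [1].

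## 3 Bounds on the Expected Regret

### 3.1 A Bound by an Integral

The following lemma contains the whole analysis of the algorithm. It requires no regularity of $b$.

**Lemma 1.** *Let $\eta>0$ be such that $d_{k^*}\le\eta$ for some index $k^*$. Then UCBC satisfies, for all $T\ge1$,*

$$\mathbb E[R_T]\le 3\eta T+8nV(\eta)\ln T+n+\frac{\pi^2}{3},\qquad\text{where}\quad V(\eta)\triangleq\int_0^1\frac{dx}{d(x)+\eta}.$$

*Proof.* For $t\ge n$, call trial $t+1$ *good* if $|\hat b_k-\bar b_k|\le c_{t,t_k}$ for all $k$, and *bad* otherwise. The successive returns of $I_k$ may be drawn in advance as an i.i.d. sequence in $[0,1]$ with mean $\bar b_k$. By Hoeffding's inequality, the average of its first $s$ terms deviates from $\bar b_k$ by more than $c_{t,s}$ with probability at most $2\exp(-2sc_{t,s}^2)=2t^{-4}$. There are at most $nt\le t^2$ relevant pairs $(k,s)$. Hence the number $B$ of bad trials satisfies $\mathbb E[B]\le\sum_{t\ge1}2t^{-2}=\pi^2/3$.

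Let $\tau_k$ be the number of good trials among the first $T$ in which $I_k$ is played. We claim that

$$\tau_k\,(d_k-3\eta)\le\frac{8\ln T}{d_k+\eta}.\tag{1}$$

We may assume that $\tau_k\ge1$ and $d_k>3\eta$. At the last of these $\tau_k$ trials we have $t_k\ge\tau_k$, counting the initial play, and

$$\bar b_k+2c_{t,t_k}\ \ge\ \hat b_k+c_{t,t_k}\ \ge\ \hat b_{k^*}+c_{t,t_{k^*}}\ \ge\ \bar b_{k^*}\ \ge\ b^*-\eta .$$

Thus $0<d_k-\eta\le2c_{t,t_k}$, and (1) follows from

$$(d_k-3\eta)(d_k+\eta)\le(d_k-\eta)^2\le\frac{8\ln T}{\tau_k}.$$

Since $d_k+\eta$ is the average of $d+\eta$ over $I_k$, Jensen's inequality gives

$$\frac1{d_k+\eta}\le n\int_{I_k}\frac{dx}{d(x)+\eta}.$$

Now sum (1) over $k$, using $\sum_k\tau_k\le T$, and add a loss of at most 1 for each initial or bad trial. This yields

$$\sum_{t=1}^T d_{U_t}\le3\eta T+8nV(\eta)\ln T+n+B.\tag{2}$$

The left-hand side has expectation $\mathbb E[R_T]$. □

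### 3.2 Bounds Under Assumptions 1 and 2

**Lemma 2.** *Under Assumptions 1 and 2, with $\eta\triangleq Ln^{-\alpha}$, UCBC satisfies*

$$\mathbb E[R_T]\le3Ln^{-\alpha}T+8MnW\ln T+n+\frac{\pi^2}3,$$

*where*

$$W\triangleq\begin{cases}\eta^{\beta-1}/(1-\beta),&0\le\beta<1;\\ 1+\max\{0,\ln(1/\eta)\},&\beta=1;\\ \beta/(\beta-1),&\beta>1.\end{cases}$$

*Proof.* An interval containing a maximum has mean loss at most $\eta$, so Lemma 1 applies. By Assumption 2 and $M\ge1$,

$$V(\eta)=\int_0^{1/\eta}m(\{x:d(x)+\eta<1/v\})\,dv\le M\int_0^{1/\eta}\min\{1,v^{-\beta}\}\,dv\le MW.\qquad\square$$

This implies the general bound of [1, Lemma 2], including its constants. That bound is

$$4\eta T+8\cdot4^{\beta+1}MnR'_T\ln T+(1+\pi^2/3)\,n .$$

Only $\eta<1/4$ is of interest, since otherwise $R_T\le4\eta T$ trivially. In the ranges $\beta<1$, $\beta=1$, $1<\beta<2$ and $\beta\ge2$, the factor $R'_T$ defined in [1] is at least

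$$\frac{3\eta^{\beta-1}}{2^{1-\beta}-1},\qquad 4+\log_2\frac1\eta,\qquad\frac1{1-2^{1-\beta}},\qquad 2,$$

respectively. As $2^u\le1+u$ on $[0,1]$, we have $W\le R'_T$ in every case.

### 3.3 Bounds Under the Localized Assumption

Assumption 3 needs no separate analysis, because it implies Assumptions 1 and 2 with the same exponents. Since $d\le1$, Assumption 1 holds with the constant $\max\{L,(2\rho)^{-\alpha}\}$.

For Assumption 2, take a maximal set of maxima with mutual distances at least $\rho$. It has at most $1/\rho$ elements, and their $2\rho$-neighborhoods cover $\{d<\nu\}$. So $m(\{d<\varepsilon\})$ is at most $(M/\rho)\varepsilon^\beta$ when $\varepsilon\le\nu$, and at most $1\le(\varepsilon/\nu)^\beta$ otherwise.

Hence Lemma 2 and the bounds below remain valid under Assumption 3, with $L$ and $M$ replaced by $\max\{L,(2\rho)^{-\alpha}\}$ and $\max\{M/\rho,\nu^{-\beta}\}$. This gives the dependence on $n$ and $T$ of [1, Lemma 3], with different constants.

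## 4 A High Probability Bound

Following [1], let UCBC($\delta_0$) be the algorithm of Figure 1 with $c_{t,s}=\sqrt{2\ln(t/\delta_0)/s}$. Inequality (2) holds for every realization, so little remains to be done.

**Lemma 3.** *Let $0<\delta<1$ and $0<\delta_0\le\delta/2$. Under Assumptions 1 and 2, UCBC($\delta_0$) satisfies, with probability at least $1-\delta$,*

$$R_T\le3Ln^{-\alpha}T+8MnW\ln(T/\delta_0)+n+\sqrt{2T\ln(2/\delta)} .$$

*Proof.* With the new $c_{t,s}$, the proof of Lemma 1 gives (2) with $\ln(T/\delta_0)$ in place of $\ln T$. Hoeffding's bound becomes $2\delta_0^4t^{-4}$, so that $\mathbb P(B\ge1)\le\delta_0^4\pi^2/3\le\delta/2$.

The difference $R_T-\sum_t d_{U_t}=\sum_t(\bar b_{U_t}-Y_t)$ is a sum of $T$ martingale differences in $[-1,1]$. By Azuma's inequality, it exceeds $u>0$ with probability at most $e^{-u^2/(2T)}$. Take $u=\sqrt{2T\ln(2/\delta)}$ and use $V(Ln^{-\alpha})\le MW$. □

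The choice $\delta_0=\delta/(2n)$ gives [1, Lemma 6], with the deviation term reduced from $\tilde O(\sqrt{nT})$ to $\tilde O(\sqrt T)$.

## 5 Choice of the Parameters

In this section $T\ge2$, and the stated values of $n$ may be rounded in either direction. The constants hidden in $O(\cdot)$ do not depend on $T$.

### 5.1 Results for General Exponents

For $0\le\beta<1$, Lemma 2 gives

$$\mathbb E[R_T]=O\big(Tn^{-\alpha}+n^{1+\alpha-\alpha\beta}\ln T\big).\tag{3}$$

Balancing the two terms yields the general rate.

**Corollary 1.** *Under Assumptions 1 and 2 with $0\le\beta<1$, UCBC with $n\triangleq(T/\ln T)^{1/(1+2\alpha-\alpha\beta)}$ satisfies*

$$\mathbb E[R_T]=O\big(T^{\gamma^*}(\ln T)^{1-\gamma^*}\big).$$

For $\alpha\beta=1$ this is $O(\sqrt{T\ln T})$. The case $\beta=0$ needs only Assumption 1 and has exponent $(1+\alpha)/(1+2\alpha)$. If $\alpha$ is unknown, one may take $n\triangleq(T/\ln T)^{1/3}$. Assumption 1 also holds with the exponent $a\triangleq\min\{\alpha,1\}$, so (3) with $\beta=0$ gives $O(T^{1-a/3}(\ln T)^{a/3})$.

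### 5.2 Results for Non-degenerate Maxima

**Theorem 1.** *Suppose that $b$ has finitely many maxima $x_1,\ldots,x_r$ and is twice continuously differentiable near each of them, with $b'(x_i)=0$ and $b''(x_i)\ne0$. Then UCBC with $n\triangleq(T/\ln T)^{1/4}$ satisfies*

$$\mathbb E[R_T]=O\big(\sqrt{T\ln T}\big).$$

*Proof.* By Taylor's theorem, the ratio $d(x)/\min_i(x-x_i)^2$ has a finite positive limit at each maximum. Outside small open neighborhoods of the maxima, its numerator and denominator are both at most 1 and bounded away from zero. So there are $\ell,L>0$ such that

$$\ell\min_i(x-x_i)^2\le d(x)\le L\min_i(x-x_i)^2\qquad\text{for all }x\in[0,1].$$

The second inequality allows $\eta=L/n^2$ in Lemma 1, and the first gives

$$V(\eta)\le r\int_{-\infty}^{\infty}\frac{du}{\ell u^2+\eta}=\frac{\pi rn}{\sqrt{\ell L}}.$$

Therefore

$$\mathbb E[R_T]\le\frac{3LT}{n^2}+\frac{8\pi r}{\sqrt{\ell L}}\,n^2\ln T+n+\frac{\pi^2}3=O\big(\sqrt{T\ln T}\big).\qquad\square$$

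The condition $b'(x_i)=0$ is automatic at interior maxima, and the proof in [1] also treats it as part of the hypothesis. It cannot simply be dropped at the endpoints: for $b(x)=1-(x+x^2)/2$, every interval has mean loss at least $1/(4n)$.

### 5.3 When the Horizon Is Unknown

As observed in [1], the algorithm can be restarted on blocks of lengths $2,4,8,\ldots$, with $n$ tuned to each block. The bounds above grow geometrically from block to block. Their sum is thus of the order of the last term, and the rates are unchanged.

## 6 Lower Bounds on the Regret

Assumption 1 asks for continuity only at the maxima, so the hard function may be a step function.

**Theorem 2.** *Let $\alpha>0$, $\beta\ge0$ and $\alpha\beta\le1$. For every learning algorithm there is a function $b$ satisfying Assumptions 1 and 2 such that, with Bernoulli returns,*

$$\limsup_{T\to\infty}\frac{\mathbb E[R_T]}{T^\gamma}=\infty\qquad\text{for all }\gamma<\gamma^* .$$

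*If $\beta>0$, then moreover $\mathbb E[R_T]\ge T^{\gamma^*}/24$ for infinitely many $T$.*

The first assertion is Theorem 2 of [1]. The second strengthens it.

*Proof.* Put $\theta_j\triangleq\alpha\beta$ if $\beta>0$, and $\theta_j\triangleq1/(j+1)$ if $\beta=0$. Let $w_0\triangleq1$, and let $w_{j+1}$ be the largest $w\in\{1,8^{-1},8^{-2},\ldots\}$ with $w^{\theta_j}<w_j$. Since $\alpha\beta\le\theta_j\le1$, we have $w_{j+1}\le w_j/8$ and

$$w_{j+1}^{\theta_j}<w_j\le(8w_{j+1})^{\theta_j}\le8w_{j+1}^{\alpha\beta}.\tag{4}$$

Set

$$N_j\triangleq\frac{w_j}{2w_{j+1}},\qquad\varepsilon_j\triangleq\frac{w_{j+1}^\alpha}4,\qquad T_j\triangleq\big\lfloor N_jw_{j+1}^{-2\alpha}\big\rfloor .$$

Then $N_j\ge4$ is an integer, $\varepsilon_j$ decreases to 0, and $T_j\to\infty$.

**The Function $b$:** We choose intervals $[0,1]=J_0\supset J_1\supset\cdots$ of lengths $w_0,w_1,\ldots$. Given $J_0,\ldots,J_j$, let $f_j$ equal $\frac12-\varepsilon_i$ on $J_i\setminus J_{i+1}$ for $i<j$, and $\frac12-\varepsilon_j$ on $J_j$. Cut the middle half of $J_j$ into $N_j$ half-open intervals of length $w_{j+1}$. Let $J_{j+1}$ be one with the fewest expected visits when the algorithm runs for $T_j$ trials with Bernoulli returns of mean $f_j$.

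The closure of $J_{j+1}$ lies in $J_j$, so the intervals have exactly one common point $x^*$. Define

$$b(x^*)\triangleq\tfrac12,\qquad b(x)\triangleq\tfrac12-\varepsilon_j\quad\text{for }x\in J_j\setminus J_{j+1}.$$

Then $d\ge\varepsilon_j$ outside $J_{j+1}$, and $x^*$ is the only maximum.

**Checking the Assumptions:** The point $x^*$ lies in the middle half of $J_{j+1}$. So for $x\in J_j\setminus J_{j+1}$ we have $|x-x^*|\ge w_{j+1}/4$, and hence $d(x)=\varepsilon_j\le4^{\alpha-1}|x-x^*|^\alpha$. This is Assumption 1.

Given $\varepsilon>0$, let $j$ be the first index with $\varepsilon_j<\varepsilon$. Then $\{d<\varepsilon\}=J_j$, which by (4) has measure at most $8(4\varepsilon)^\beta$. This is Assumption 2.

**Bounding the Regret:** Fix $j$. Let $\mathbb Q$ and $\mathbb P$ be the laws of the first $T_j$ trials under $f_j$ and $b$, and let $S$ count the visits to $J_{j+1}$ in these trials. By construction, $\mathbb E_{\mathbb Q}[S]\le T_j/N_j$.

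The functions $f_j$ and $b$ take values in $[\frac14,\frac12]$. They agree outside $J_{j+1}$ and differ by at most $\varepsilon_j$ inside it. The Kullback-Leibler divergence of Bernoulli distributions satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, because $\ln u\le u-1$. The algorithm's rule for choosing $X_t$ is the same under both laws, so the chain rule for the divergence gives

$$\mathrm{KL}(\mathbb Q,\mathbb P)=\sum_{t=1}^{T_j}\mathbb E_{\mathbb Q}\big[\mathrm{kl}(f_j(X_t),b(X_t))\big]\le\frac{16}3\varepsilon_j^2\,\frac{T_j}{N_j}\le\frac13 .$$

Pinsker's inequality states that the two expectations of a $[0,1]$-valued variable differ by at most $\sqrt{\mathrm{KL}(\mathbb Q,\mathbb P)/2}$. Thus

$$\mathbb E_{\mathbb P}[S/T_j]\le\tfrac14+\sqrt{1/6}<\tfrac23 .$$

Each trial outside $J_{j+1}$ has loss at least $\varepsilon_j$, so $\mathbb E[R_{T_j}]\ge T_j\varepsilon_j/3=T_jw_{j+1}^\alpha/12$.

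Finally, (4) gives $4T_j\ge2N_jw_{j+1}^{-2\alpha}\ge w_{j+1}^{-(1+2\alpha-\theta_j)}$. Since $\alpha/(1+2\alpha-\theta_j)\le\frac12$, we obtain

$$\mathbb E[R_{T_j}]\ \ge\ \frac{T_j}{12}\,(4T_j)^{-\frac{\alpha}{1+2\alpha-\theta_j}}\ \ge\ \frac1{24}\,T_j^{\frac{1+\alpha-\theta_j}{1+2\alpha-\theta_j}} .$$

The last exponent equals $\gamma^*$ if $\beta>0$, and it tends to $\gamma^*$ if $\beta=0$. □

## 7 Conclusions and Future Work

The upper bounds of [1] follow from one inequality per interval and Jensen's inequality. The proof also shows why uniform sampling helps: it makes the loss of an arm an average of $d$, to which convexity applies.

Lemma 1 uses no geometry, and it holds on any probability space partitioned into $n$ sets of equal measure. For example, for $[0,1]^D$ with the maximum norm, divided into $n$ congruent cubes, Lemmas 2 and 3 hold with $\alpha/D$ in place of $\alpha$.

We have not tried to close the logarithmic gap between Corollary 1 and Theorem 2. Also, the best choice of $n$ still depends on the exponents; see [13] for limits on adapting to unknown smoothness. It would be interesting to know whether convexity can also replace the counting of scales for algorithms that refine their partition over time.
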